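# A Petrov–Galerkin HJB-POD method with a stiffness-independent bound on the reduction error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirsten and Saluzzi approximate the value function of a semidiscretized PDE by dynamic programming on a tree of multilinear POD-DEIM states. The constant in their error bound grows with the norm of the discretized differential operator. We show that such growth is unavoidable for Galerkin projection, and we remove it from the reduction error by changing the test space. We assume an upper bound on the logarithmic norm of the linear part, a bounded Lipschitz nonlinearity and Lipschitz costs.

For operators that are Kronecker sums, a first scheme keeps the tensor format and the online cost of the original method. Its constant depends on the dimension $r$ of the basis. A second scheme, without tensor structure, has fewer than $3r$ unknowns per node and a constant independent of $r$. Both constants still depend on the Lipschitz constant of the interpolated nonlinearity. Under an additional semiconcavity or convexity assumption, the time discretization contributes $O(\Delta t\log(1/\Delta t))$, uniformly over symmetric operators.

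The main tool is a result on strictly dissipative linear systems. For every $r$-dimensional subspace and every $k\ge r$, there is a reduced model with at most $k$ states whose summed squared error is at most $(k+1)/(k+1-r)$ times that of the orthogonal projection, for all inputs and horizons. This factor is optimal.

## 1 Introduction

Optimal feedback laws can be recovered from the value function, which solves a Hamilton–Jacobi–Bellman (HJB) equation. When the state comes from the discretization of a PDE, this equation has too many variables to be solved on a grid. The Tree Structure Algorithm [1] replaces the grid by the states reached by the discrete dynamics. It converges with order one for semiconcave data [19], and it was coupled with Proper Orthogonal Decomposition (POD) in [3].

Kirsten and Saluzzi [14] combine the tree with a semi-implicit scheme and with multilinear versions of POD and of the Discrete Empirical Interpolation Method (DEIM). Extending the state estimate of [7], their main theorem bounds the error in the value function by

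$$
C\big(\Delta t+(\mathcal E_y+\mathcal E_f)^{1/2}\big). \tag{1}
$$

Here $\mathcal E_y$ and $\mathcal E_f$ are sums of squared Euclidean projection errors of the states and of the nonlinear terms. The theorem is printed in [14] without the square root. The argument it refers to, [3, Theorem 5.1], gives (1), and Section 5.3 shows that the root cannot be dropped in general.

The weak point of (1) is its constant. Let $A$ be the discretized differential operator and $V$ the reduced basis. The constant of the reduction error contains $\|V^\top A\|$. The constant of the time error is exponential in the Lipschitz constant of the whole vector field, hence in $\|A\|$. The estimate therefore deteriorates when the spatial mesh is refined.

The recent first-order bounds for finite horizon problems [2, 10] also rest on the Lipschitz constant of the whole vector field, and they do not treat model reduction. The POD analysis in [9] concerns the infinite horizon and uses snapshots of time derivatives. For parabolic equations, Galerkin estimates measure the projection error in an energy norm or involve a basis-dependent stability constant [11, 15, 20]; see [21] for the necessity of such a constant. Other test spaces have been used to gain stability or accuracy [4, 6, 8]. We know of no earlier time-stepping reduced model whose error is bounded by the Euclidean projection error uniformly over dissipative operators and trial spaces.

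In this paper we construct such models. The POD and DEIM bases are left unchanged and may be arbitrary. For Lipschitz data, a bounded nonlinearity and a logarithmic norm of $A$ bounded above, we obtain:

- a multilinear scheme for Kronecker sums, with the node size and online cost of [14], whose reduction error has a constant depending on the ranks but not on $\|A\|$;
- a dense scheme, with nodes less than three times larger, whose constant is independent of the ranks as well;
- a gain of a factor $\sqrt{\Delta t}$ on the second term of (1), apart from a single-time projection error caused by the final cost;
- under semiconcavity or convexity, a time error that is of first order up to a logarithm, uniformly over symmetric $A$.

We do not remove the dependence on the stability of the DEIM interpolation.

The construction starts from a low-rank solution of a Lyapunov inequality, and several of its ingredients are known. The inequality is solved through a semidefinite complementarity problem of the type studied in [12]. Our bound on the rank is a matrix analogue of mass conservation in the divisible sandpile [16], and it resembles the trace count in [17]. Rank-constrained matrix inequalities are standard in $H^\infty$ model reduction [13], and our lifting map is the reconstruction of [18].

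Section 2 describes the control problem and the tree, and Section 3 constructs the reduced models. The error bound is in Section 4. Section 5 gives examples on its sharpness. Two longer proofs are in the appendices.

## 2 The optimal control problem

We consider the semilinear system

$$
\dot y(s)=Ay(s)+F(y(s),u(s),s),\qquad y(0)=x\in\mathbb R^N, \tag{2}
$$

where $u$ is measurable with values in a compact set $U$. The cost and the value are

$$
J(u)=\int_0^T\ell(y(s),u(s),s)\,ds+g(y(T)),\qquad v=\inf_u J(u).
$$

Other initial times are covered by a translation. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The assumptions are the following.

**(H1)** There is $\mu\ge0$ such that $\langle Ay,y\rangle<\mu|y|^2$ for all $y\neq0$.

**(H2)** The functions $F,\ell,g$ are continuous and $|F|\le K$. They are $K$-Lipschitz in the state and in time, uniformly in the other variables.

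**(H3)** One of the following holds.

(a) Every function $\phi$ among $g$, $\ell(\cdot,u,s)$ and $\langle e,F(\cdot,u,s)\rangle$ with $|e|=1$ satisfies $\phi(y+z)-2\phi(y)+\phi(y-z)\le K|z|^2$.

(b) For all $y,s$, the set $\{(F(y,u,s),c):u\in U,\ c\ge\ell(y,u,s)\}$ is convex.

Conditions (H2) and (H3a) correspond to the assumptions of [3, 19], on which [14] relies. Here they are imposed on $F$ and not on $Ay+F$. Condition (H3b) holds when $U$ is convex, $F$ is affine in $u$ and $\ell$ is convex in $u$. We use (H3) only for the time discretization.

### 2.1 Dynamic programming on a tree structure

Let $h=\Delta t=T/N_t$ and $t_j=jh$. We assume throughout that $4\mu h\le1$. Then $S=(I-hA)^{-1}$ satisfies $\|S\|\le(1-\mu h)^{-1}\le e^{2\mu h}$.

A sequence $\mathbf u=(u^0,\dots,u^{N_t-1})\in U^{N_t}$ determines a branch of the tree,

$$
y^0=x,\qquad y^{j+1}=S\big(y^j+hF(y^j,u^j,t_j)\big). \tag{3}
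$$

Backward dynamic programming on the nodes returns at the root

$$
v_h=\min_{\mathbf u}J_h(\mathbf u),\qquad 
J_h(\mathbf u)=h\sum_{j<N_t}\ell(y^j,u^j,t_j)+g(y^{N_t}).
$$

The accuracy of this approximation will be measured by

$$
\Lambda=(1+\beta)^2\log\big(2+\min\{N_t,T\|A\|\}\big),\qquad 
\beta=\sup_{0<s\le T}s\|Ae^{sA}\|. \tag{4}
$$

For symmetric $A$, the spectral theorem gives $\beta\le\max\{e^{-1},\mu Te^{\mu T}\}$. In that case $\Lambda=O(\log(2+N_t))$ on every mesh. For general $A$ we have $\beta\le T\|A\|e^{\mu T}$.

## 3 Reduced order models on a tree structure

### 3.1 Bases and projection errors

Let $V\in\mathbb R^{N\times r}$ have orthonormal columns, and put $\Pi=VV^\top$ and $\Pi^\perp=I-\Pi$. Let $\mathbb P$ be the DEIM projector onto the range of an orthonormal basis $V_F$. We set

$$
\widehat F(\xi,u,s)=\mathbb PF(V\xi,u,s)
$$

and denote by $\gamma\le K\|\mathbb P\|$ its Lipschitz constant in $\xi$.

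In the *multilinear setting* of [14],

$$
A=\sum_{m=1}^d I\otimes\cdots\otimes A_m\otimes\cdots\otimes I,\qquad 
V=V_d\otimes\cdots\otimes V_1. \tag{5}
$$

Here $V_m\in\mathbb R^{n_m\times r_m}$ has orthonormal columns, $r=r_1\cdots r_d$, and $\mathbb P$ is also a Kronecker product.

Along a branch of (3), define

$$
\rho^j=\Pi^\perp y^j,\qquad 
w^j=F(y^j,u^j,t_j)-\widehat F(V^\top y^j,u^j,t_j),
$$

$$
\mathcal E(\mathbf u)=\sum_{j\le N_t}|\rho^j|^2+\sum_{j<N_t}|w^j|^2 .
$$

The quantities in (1) are $\mathcal E_y=\sum_j|\rho^j|^2$ and $\mathcal E_f=\sum_j|(I-V_FV_F^\top)F(y^j,u^j,t_j)|^2$. Since $(I-\mathbb P)V_F=0$ and $\|I-\mathbb P\|\le\|\mathbb P\|$,

$$
\mathcal E(\mathbf u)\le(1+2K^2\|\mathbb P\|^2)\,\mathcal E_y+2\|\mathbb P\|^2\mathcal E_f . \tag{6}
$$

### 3.2 Construction of the test space

Fix an integer $k\ge r$ and put

$$
\kappa=\frac r{k+1-r},\qquad\text{so that}\qquad (1+\kappa)r=\kappa(k+1).
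$$

In this subsection the number $\mu$ in (H1) may have either sign.

**Lemma 1.** *Assume (H1). There is $W\in\mathbb R^{N\times k'}$ of full column rank, with $r\le k'\le k$, such that $W^\top V$ is injective and*

$$
2\langle W^\top e,W^\top(A-\mu I)e\rangle+|V^\top e|^2\le\kappa|\Pi^\perp e|^2\qquad\text{for all }e\in\mathbb R^N. \tag{7}
$$

*Proof.* Put $A_\mu=A-\mu I$. For symmetric $R$, let

$$
\mathcal L(R)=A_\mu^\top R+RA_\mu,\qquad D(R)=\kappa I-(1+\kappa)\Pi-\mathcal L(R).
$$

By (H1) there is $c>0$ with $\langle\mathcal L(R),R\rangle_F=2\operatorname{tr}(RA_\mu R)\le-c\|R\|_F^2$. Hence $R\mapsto R-\varepsilon D(R)$ is a strict contraction in the Frobenius norm for small $\varepsilon>0$.

The positive part $Y\mapsto Y_+$ is the metric projection onto the positive semidefinite cone, so it is nonexpansive. Banach's theorem gives a fixed point

$$
R=\big(R-\varepsilon D(R)\big)_+ . \tag{8}
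$$

Thus $R$ and $\varepsilon D(R)$ are the positive and negative parts of the same symmetric matrix. It follows that

$$
R\succeq0,\qquad D(R)\succeq0,\qquad R\,D(R)=0 .
$$

Moreover $R\ne0$, because $D(0)$ has the eigenvalue $-1$.

Write $R=WW^\top$, where $W$ has $k'=\operatorname{rank}R$ columns. The inequality $D(R)\succeq0$ is exactly (7). If $e$ lies in the range of $V$ and $W^\top e=0$, then (7) gives $e=0$. So $W^\top V$ is injective and $k'\ge r$.

Let $\Pi_R$ be the orthogonal projector onto the range of $R$. Then $\Pi_RD(R)=0$. Also $\operatorname{tr}(RA_\mu)=\operatorname{tr}(W^\top A_\mu W)<0$. Taking traces,

$$
0=\kappa k'-(1+\kappa)\operatorname{tr}(\Pi_R\Pi)-2\operatorname{tr}(RA_\mu)>\kappa k'-(1+\kappa)r=\kappa(k'-k-1).
$$

Therefore $k'\le k$. ∎

For $z\in\mathbb R^{k'}$, let $Zz$ be the minimizer of $|\Pi^\perp y|$ subject to $W^\top y=z$. It is unique and linear in $z$, because $\Pi^\perp$ is injective on $\ker W^\top$. We define the reduced matrices

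$$
\widehat A=W^\top AZ-\kappa Z^\top\Pi^\perp Z,\qquad \widehat C=V^\top Z. \tag{9}
$$

**Lemma 2.** *For all $y\in\mathbb R^N$ and $z\in\mathbb R^{k'}$, with $\delta=W^\top y-z$,*

$$
2\langle\delta,W^\top Ay-\widehat Az\rangle+|V^\top y-\widehat Cz|^2\le2\mu|\delta|^2+\kappa|\Pi^\perp y|^2. \tag{10}
$$

*Proof.* The multiplier rule gives $\Pi^\perp Z=W\Xi$ for some matrix $\Xi$. Since $W^\top Z=I$, we have $\Xi=Z^\top\Pi^\perp Z$. Put $e=y-Zz$. Then

$$
W^\top e=\delta,\qquad V^\top e=V^\top y-\widehat Cz,\qquad W^\top Ay-\widehat Az=W^\top Ae+\kappa\Xi z .
$$

Furthermore $\langle\delta,\Xi z\rangle=\langle\Pi^\perp e,\Pi^\perp Zz\rangle$. By (7), the left side of (10) is at most

$$
2\mu|\delta|^2+\kappa\big(|\Pi^\perp e|^2+2\langle\Pi^\perp e,\Pi^\perp Zz\rangle\big)\le2\mu|\delta|^2+\kappa|\Pi^\perp(e+Zz)|^2 .\qquad∎
$$

Taking $y=0$ in (10) gives $\langle\widehat Az,z\rangle\le\mu|z|^2$. In particular $I-h\widehat A$ is invertible when $\mu h<1$.

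If $k=r$, then $W^\top V$ is invertible, $\widehat C=(W^\top V)^{-1}$ and $Z=V\widehat C$. In this case we put

$$
\Psi^\top=(W^\top V)^{-1}W^\top. \tag{11}
$$

Then $\Psi^\top V=I$ and $\Psi^\top AV=\widehat C\widehat A\widehat C^{-1}$, so the model is a Petrov–Galerkin projection.

### 3.3 The reduced optimal control problem on a tree structure

**Scheme I (multilinear).** Assume (5). The logarithmic norm of a matrix is the largest eigenvalue of its symmetric part, and it is additive over a Kronecker sum. We can therefore choose real numbers $\mu_m$ with $\sum_m\mu_m=\mu$ such that $A_m$ satisfies the inequality in (H1) with $\mu_m$.

Let $\Psi_m$ be given by (11) for $(A_m,V_m,\mu_m)$, and put

$$
\Psi=\Psi_d\otimes\cdots\otimes\Psi_1,\qquad \widetilde A=\Psi^\top AV .
$$

The reduced dynamics are

$$
\hat y^0=\Psi^\top x,\qquad (I-h\widetilde A)\hat y^{j+1}=\hat y^j+h\Psi^\top\widehat F(\hat y^j,u^j,t_j). \tag{12}
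$$

The final state is $\hat y_T=\hat y^{N_t}$. The matrix $I-h\widetilde A$ is shown to be invertible in Appendix A.

**Scheme II (dense).** Apply Section 3.2 to $(A,V,\mu)$ with $k=2r-1$, so that $\kappa=1$. Starting from $z^0=W^\top x$ and $a^0=V^\top S^{N_t}x$, compute

$$
\begin{aligned}
\hat y^j&=\widehat Cz^j,\\
(I-h\widehat A)z^{j+1}&=z^j+hW^\top\widehat F(\hat y^j,u^j,t_j),\\
a^{j+1}&=a^j+hV^\top S^{N_t-j}\widehat F(\hat y^j,u^j,t_j).
\end{aligned} \tag{13}
$$

The final state is $\hat y_T=a^{N_t}$. A node $(z^j,a^j)$ has at most $3r-1$ components.

**Offline stage.** Besides the bases, one computes the solutions of (8). For given bases they do not depend on $h$, $F$ or the costs. Scheme I needs one problem of size $n_m$ for each mode. Scheme II needs one problem of size $N$, together with the products of $W^\top$ and $V^\top S^j$ with $V_F$. The iteration for (8) can be slow for stiff matrices, and we make no claim on the offline cost.

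**Online stage.** Dynamic programming on the reduced tree returns

$$
\hat v_h=\min_{\mathbf u}\widehat J_h(\mathbf u),\qquad 
\widehat J_h(\mathbf u)=h\sum_{j<N_t}\ell(V\hat y^j,u^j,t_j)+g(V\hat y_T).
$$

In Scheme I, $\widetilde A$ is the Kronecker sum of the matrices $\Psi_m^\top A_mV_m$. Hence (12) is the scheme of [14] with each test matrix $V_m^\top$ replaced by $\Psi_m^\top$, and it has the same tensor format and online cost. The matrices of Scheme II are dense.

## 4 An error bound for the reduced algorithms

We begin with linear dynamics. The estimate places no restriction on the size of the input.

**Proposition 1.** *Assume (H1), let $k\ge r$, and take $W,\widehat A,\widehat C$ from Section 3.2. For arbitrary $y^0,b^j\in\mathbb R^N$, let*

$$
y^{j+1}=S(y^j+hb^j),\qquad z^0=W^\top y^0,\qquad (I-h\widehat A)z^{j+1}=z^j+hW^\top b^j .
$$

*Then, for all $\lambda\ge2\mu$ and $n\ge0$,*

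$$
\sum_{j=0}^ne^{-2\lambda t_j}|V^\top y^j-\widehat Cz^j|^2\le\kappa\sum_{j=0}^ne^{-2\lambda t_j}|\Pi^\perp y^j|^2. \tag{14}
$$

*In particular, if $\mu=0$,*

$$
\sum_{j=0}^n|y^j-V\widehat Cz^j|^2\le\frac{k+1}{k+1-r}\sum_{j=0}^n|\Pi^\perp y^j|^2. \tag{15}
$$

*Proof.* Put $\delta^j=W^\top y^j-z^j$. The inputs cancel, so for $j\ge1$

$$
\delta^j-\delta^{j-1}=h(W^\top Ay^j-\widehat Az^j).
$$

We use $|\delta^j|^2-|\delta^{j-1}|^2\le2\langle\delta^j,\delta^j-\delta^{j-1}\rangle$, inequality (10), and $1-2\mu h\ge e^{-4\mu h}\ge e^{-2\lambda h}$. They give

$$
e^{-2\lambda h}|\delta^j|^2-|\delta^{j-1}|^2\le h\big(\kappa|\Pi^\perp y^j|^2-|V^\top y^j-\widehat Cz^j|^2\big).
$$

Since $\delta^0=0$, (10) shows that this also holds for $j=0$, with $\delta^{-1}=0$. Multiply by $e^{-2\lambda t_j}$ and sum. The left side telescopes to a nonnegative number, which proves (14). For (15), take $\lambda=0$ and use Pythagoras' theorem. ∎

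From now on, **$C$ depends only on $T,\mu,K,\gamma$ and an upper bound for $|x|$, and $C_r$ may also depend on $r$ and $d$.** Neither has any further dependence on $A$, $N$, $h$ or the bases.

The next result replaces the state estimate of [14]. It is proved in Appendix A.

**Proposition 2.** *Assume (H1) and (H2), and fix $\mathbf u\in U^{N_t}$. In the setting (5), Scheme I satisfies*

$$
\sum_{j\le N_t}|y^j-V\hat y^j|^2\le C_r\,\mathcal E(\mathbf u),\qquad 
\max_j|y^j-V\hat y^j|\le C_r\Big(\max_j|\rho^j|+\sqrt{h\,\mathcal E(\mathbf u)}\Big).
$$

*Scheme II satisfies*

$$
\sum_{j\le N_t}|y^j-V\hat y^j|^2\le C\,\mathcal E(\mathbf u),\qquad 
|y^{N_t}-V\hat y_T|\le|\rho^{N_t}|+C\sqrt{h\,\mathcal E(\mathbf u)} .
$$

We identify a sequence $\mathbf u$ with the corresponding piecewise constant control. The following estimate of the time error is proved in Appendix B.

**Proposition 3.** *Assume (H1)–(H3). Then $|v-v_h|\le C\Lambda h$, and $|J(\mathbf u)-J_h(\mathbf u)|\le C\Lambda h$ for every $\mathbf u\in U^{N_t}$.*

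To state the main result, we take maxima over the branches of the full tree:

$$
\mathcal E=\max_{\mathbf u}\mathcal E(\mathbf u),\qquad 
\rho_\infty=\max_{\mathbf u,j}|\rho^j|,\qquad 
\rho_T=\max_{\mathbf u}|\rho^{N_t}| .
$$

**Theorem 1.** *Assume (H1)–(H3) and $4\mu\Delta t\le1$, and let $\Lambda$ be given by (4).*

*(i) In the multilinear setting (5), Scheme I satisfies*

$$
|v-\hat v_h|\le C\Lambda\,\Delta t+C_r\big(\sqrt{\Delta t\,\mathcal E}+\rho_\infty\big). \tag{16}
$$

*(ii) Without any tensor structure, Scheme II satisfies*

$$
|v-\hat v_h|\le C\big(\Lambda\,\Delta t+\sqrt{\Delta t\,\mathcal E}\big)+K\rho_T. \tag{17}
$$

*In both cases, if $\hat{\mathbf u}$ minimizes $\widehat J_h$, then $J(\hat{\mathbf u})-v$ is at most twice the right-hand side. The same bounds without the term $\Lambda\Delta t$ hold for $|v_h-\hat v_h|$, and for these (H3) is not needed.*

*Proof.* By (H2) and the Cauchy–Schwarz inequality, every branch satisfies

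$$
|J_h(\mathbf u)-\widehat J_h(\mathbf u)|\le K\Big(Th\sum_j|y^j-V\hat y^j|^2\Big)^{1/2}+K|y^{N_t}-V\hat y_T| .
$$

Proposition 2 bounds this, uniformly in $\mathbf u$, by the reduction terms in (16) or (17). Call their sum $\epsilon$. Taking minima gives $|v_h-\hat v_h|\le\epsilon$, and Proposition 3 then gives (16) and (17). Finally,

$$
J(\hat{\mathbf u})\le J_h(\hat{\mathbf u})+C\Lambda h\le\hat v_h+\epsilon+C\Lambda h\le v+2(\epsilon+C\Lambda h).\qquad∎
$$

**Remark 1.** Since $\rho_T\le\rho_\infty\le\sqrt{\mathcal E}$, inequality (6) shows that both estimates imply a bound of the form (1), with $\mathcal E_y,\mathcal E_f$ maximized over the branches. The factor $\|V^\top A\|$ has disappeared, and the exponential in $\|A\|$ is replaced by $\Lambda$. Moreover $2\sqrt{\Delta t\,\mathcal E}\le\Delta t+\mathcal E$. So (17) also gives the root-free form printed in [14], up to the term $K\rho_T$.

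**Remark 2.** The time error is uniform in the mesh only when $\beta$ stays bounded, which generally fails for pure transport. The reduction error does not involve $\beta$. If $F$ contains discrete derivatives, then $K$ grows under refinement, and so do our constants. For $\gamma>0$ our proof gives a constant $C_r$ that is exponential in $d\,4^dr^{3/2}$. Scheme II avoids this growth.

## 5 Analytical tests

In the following examples $T=1$, and the control plays no role.

### 5.1 Test 1: Galerkin projection of a stiff system

The change of test space is necessary, even for a symmetric operator and an exact POD basis. Take

$$
A=\operatorname{diag}(0,-M),\qquad F=0,\qquad \ell=0,\qquad g(y)=\sin y_1,\qquad x=(1,h).
$$

Then $v=\sin1$ and $y^j=(1,h(1+hM)^{-j})$. Let $V$ be the leading POD mode of these snapshots. As $M\to\infty$ with $h$ fixed,

$$
\sum_j y^j(y^j)^\top\longrightarrow\begin{pmatrix}N_t+1&h\\ h&h^2\end{pmatrix}.
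$$

The leading eigenvector of the limit has a nonzero second component, so $V^\top AV\to-\infty$. The final Galerkin state therefore tends to zero, and the error in the value tends to $\sin 1$.

On the other hand, the optimality of POD gives $\mathcal E\le\sum_j(y_2^j)^2\le2h^2$ for large $M$. Here $\mu=K=1$, $\gamma=0$ and $\beta\le e^{-1}$. The right sides of (16) and (17) are thus $O(h\log(1/h))$, uniformly in large $M$. Neither estimate holds for the Galerkin scheme.

### 5.2 Test 2: Optimality of the linear estimate

The factor in (15) cannot be lowered by any reduced model, linear or not, whose $k$-dimensional initial state depends continuously on $x$.

Let $N=k+1$. Let $A_0$ be block diagonal with blocks

$$
2\pi p\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad p=1,\dots,\lfloor N/2\rfloor,
$$

and one zero block if $N$ is odd. By the Schur–Horn theorem there is an orthogonal projector $\Pi$ of rank $r$ whose diagonal entries all equal $r/N$. The frequencies are distinct, so averaging removes the off-diagonal blocks and replaces each diagonal block by the scalar matrix with the same trace. Hence

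$$
\int_0^1e^{-sA_0}\,\Pi\,e^{sA_0}\,ds=\frac rN\,I .
$$

Take $A=A_0-hI$, which satisfies (H1) with $\mu=0$, and take zero input. As $h\to0$, uniformly for $|x|=1$,

$$
h\sum_{j\le N_t}|y^j|^2\to1,\qquad h\sum_{j\le N_t}|\Pi^\perp y^j|^2\to\frac{k+1-r}{k+1}.
$$

By the Borsuk–Ulam theorem, two unit vectors $\pm x$ have the same reduced initial state, and hence the same reduced trajectory. By the parallelogram identity, one of them has summed squared error at least $\sum_j|y^j|^2$. The ratio of this error to the projection error is at least $(k+1)/(k+1-r)-o(1)$.

### 5.3 Test 3: The role of the final cost

Take $N=2$, $A=0$, $x=V=e_1$, $V_F=\mathbb P=I$, $\ell=0$, and

$$
F(y,u,s)=\big(0,(s-1+\varepsilon)_+^2\big),\qquad g(y)=\sin y_2,\qquad \varepsilon=h^{2/7}.
$$

The bounds on the data and on their first and second differences are uniform in $h$. We have $0\le y^j_2\le\varepsilon^3/3$, and $y_2^j\ne0$ for at most $\varepsilon/h$ indices. Thus $\mathcal E=\mathcal E_y\le\varepsilon^7/h=h$ and $\mathcal E_f=0$.

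Any scheme that evaluates $g$ on the range of $V$ returns zero, whereas $v=\sin(h^{6/7}/3)$. Consequently no bound $C(\Delta t+\mathcal E_y+\mathcal E_f)$ holds uniformly over such data and bases. The same example shows that the last terms of (16) and (17) cannot be omitted.

## 6 Conclusions

For Lipschitz data and a bounded logarithmic norm, the dependence of the HJB-POD reduction error on $\|A\|$ comes from the Galerkin test space. It can be removed while keeping the multilinear format and the online cost, at the price of a constant depending on the ranks. Dense matrices and fewer than three times as many unknowns remove that dependence too.

We have not obtained a rank-independent constant within the tensor format. An efficient solver for (8) and a numerical comparison with the Galerkin scheme also remain to be developed.

## Appendix A. Proof of Proposition 2

For either scheme, put

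$$
\vartheta^j=V^\top y^j-\hat y^j,\qquad b^j=F(y^j,u^j,t_j)-\widehat F(\hat y^j,u^j,t_j).
$$

Then

$$
|y^j-V\hat y^j|^2=|\rho^j|^2+|\vartheta^j|^2,\qquad |b^j|\le|w^j|+\gamma|\vartheta^j|. \tag{18}
$$

### A.1 Scheme I

*Step 1: one mode.* We drop the index $m$, so that $k=r$ and $\kappa=r$. Define

$$
\widetilde A=\Psi^\top AV,\qquad B=\Psi^\top A-\widetilde A\Psi^\top,\qquad 
\widehat B=W^\top A-\widehat AW^\top,\qquad H=\widehat A-\mu I .
$$

By (11), $B=\widehat C\widehat B$ and $e^{-\mu t}e^{t\widetilde A}B=\widehat Ce^{tH}\widehat B$. In the independent variables $y$ and $\delta$, inequality (10) reads

$$
2\langle\delta,H\delta+\widehat By\rangle+|(V-\Psi)^\top y+\widehat C\delta|^2\le r|\Pi^\perp y|^2 .
$$

The three choices $\delta=0$, $y=0$ and $y=\widehat B^\top\delta/r$ give, respectively,

$$
\|\Psi\|\le\sqrt{1+r},\qquad H+H^\top\preceq-\widehat C^\top\widehat C,\qquad H+H^\top\preceq-\widehat B\widehat B^\top/r .
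$$

The derivative of $\|e^{tH}\|_F^2$ equals both $\operatorname{tr}\big(e^{tH^\top}(H+H^\top)e^{tH}\big)$ and $\operatorname{tr}\big(e^{tH}(H+H^\top)e^{tH^\top}\big)$. Integrating it from the initial value $r$, we obtain

$$
\int_0^\infty\|\widehat Ce^{tH}\|_F^2\,dt\le r,\qquad \int_0^\infty\|e^{tH}\widehat B\|_F^2\,dt\le r^2 .
$$

Now write $e^{tH}=e^{tH/2}e^{tH/2}$ and apply the Cauchy–Schwarz inequality. This is the classical passage from Gramians to peak gains; compare [5]. It gives

$$
\int_0^\infty e^{-\mu t}\|e^{t\widetilde A}B\|\,dt\le2r^{3/2}. \tag{19}
$$

Differentiating $e^{s\widetilde A}\Psi^\top e^{(t-s)A}$ in $s$ yields

$$
e^{t\widetilde A}\Psi^\top=\Psi^\top e^{tA}-\int_0^te^{s\widetilde A}Be^{(t-s)A}\,ds .
$$

Since $\|e^{tA}\|\le e^{\mu t}$, we conclude that

$$
e^{-\mu t}\|e^{t\widetilde A}\Psi^\top\|\le\sqrt{1+r}+2r^{3/2}\le4r^{3/2}. \tag{20}
$$

*Step 2: all modes.* We return to the full matrices. The matrix $B=\Psi^\top A-\widetilde A\Psi^\top$ satisfies $BV=0$ and

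$$
B=\sum_{m=1}^d\Psi_d^\top\otimes\cdots\otimes B_m\otimes\cdots\otimes\Psi_1^\top .
$$

Also, $e^{t\widetilde A}$ is the Kronecker product of the matrices $e^{t\widetilde A_m}$. We apply (19) to the factor containing $B_m$ and (20) to all other factors. With $c_r=d\,4^dr^{3/2}$,

$$
\|e^{t\widetilde A}\Psi^\top\|\le c_re^{\mu t},\qquad \int_0^\infty e^{-\mu t}\|e^{t\widetilde A}B\|\,dt\le c_r. \tag{21}
$$

Because $\Psi^\top V=I$, the first bound gives $\|e^{t\widetilde A}\|\le c_re^{\mu t}$. Hence $\widetilde S=(I-h\widetilde A)^{-1}$ exists, and for $j\ge1$

$$
\widetilde S^j=\int_0^\infty p_{j,h}(t)\,e^{t\widetilde A}\,dt,\qquad p_{j,h}(t)=\frac{t^{j-1}e^{-t/h}}{h^j(j-1)!}. \tag{22}
$$

With $h'=h/(1-\mu h)$, we have

$$
e^{\mu t}p_{j,h}(t)=(1-\mu h)^{-j}p_{j,h'}(t),\qquad \sum_{j\ge1}p_{j,h'}(t)=\frac1{h'}\le\frac1h. \tag{23}
$$

Combining (21)–(23),

$$
\max_{0\le j\le N_t}\|\widetilde S^j\Psi^\top\|\le c_re^{2\mu T},\qquad h\sum_{j=1}^{N_t}\|\widetilde S^jB\|\le c_re^{2\mu T}. \tag{24}
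$$

*Step 3: the error equation.* Put $e^j=\Psi^\top y^j-\hat y^j=\vartheta^j+\Psi^\top\rho^j$. Then $e^0=0$. By (3), (12) and $BV=0$,

$$
e^j-e^{j-1}=h\big(\widetilde Ae^j+B\rho^j+\Psi^\top b^{j-1}\big).
$$

Therefore

$$
e^n=h\sum_{j=1}^n\widetilde S^{\,n-j+1}\big(B\rho^j+\Psi^\top b^{j-1}\big).
$$

By (18) and (24), $|\vartheta^n|\le\alpha_n+C_rh\sum_{j<n}|\vartheta^j|$, where

$$
\alpha_n=C_r|\rho^n|+h\sum_{j=1}^n\|\widetilde S^{\,n-j+1}B\|\,|\rho^j|+C_rh\sum_{j<n}|w^j| .
$$

The discrete Gronwall lemma gives $|\vartheta^n|\le\alpha_n+C_rh\sum_{j<n}\alpha_j$. By (24) and Young's convolution inequality,

$$
\sum_n\alpha_n^2\le C_r\,\mathcal E(\mathbf u),\qquad \max_n\alpha_n\le C_r\Big(\max_j|\rho^j|+\sqrt{h\,\mathcal E(\mathbf u)}\Big).
$$

The same two bounds follow for $\vartheta$, and (18) completes the proof for Scheme I.

### A.2 Scheme II

Drive the full linear system with the reduced nonlinearity:

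$$
\tilde y^0=x,\qquad \tilde y^{j+1}=S\big(\tilde y^j+h\widehat F(\hat y^j,u^j,t_j)\big).
$$

By (13), $\hat y_T=V^\top\tilde y^{N_t}$. The difference $q^j=y^j-\tilde y^j$ satisfies $q^0=0$ and $q^{j+1}=S(q^j+hb^j)$. Hence

$$
|q^n|\le h\sum_{j<n}e^{2\mu(t_n-t_j)}\big(|w^j|+\gamma|\vartheta^j|\big). \tag{25}
$$

Let $\nu=3\gamma+1$ and $\lambda=2\mu+\nu$. Write $\|\xi\|_\lambda^2=\sum_{j\le N_t}e^{-2\lambda t_j}|\xi^j|^2$, with the convention $w^{N_t}=0$. Since $h\sum_{n\ge1}e^{-\nu nh}\le1/\nu$, Young's inequality applied to (25) gives

$$
\|q\|_\lambda\le\nu^{-1}\big(\|w\|_\lambda+\gamma\|\vartheta\|_\lambda\big).
$$

Proposition 1 applies to $\tilde y$ and $z$ with $\kappa=1$. It yields

$$
\|V^\top\tilde y-\hat y\|_\lambda\le\|\Pi^\perp\tilde y\|_\lambda\le\|\rho\|_\lambda+\|\Pi^\perp q\|_\lambda .
$$

Since $\vartheta=V^\top q+(V^\top\tilde y-\hat y)$, we obtain

$$
\|\vartheta\|_\lambda\le\|\rho\|_\lambda+\sqrt2\,\|q\|_\lambda\le\|\rho\|_\lambda+\sqrt2\,\|w\|_\lambda+\tfrac12\|\vartheta\|_\lambda .
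$$

It follows that $\sum_j|\vartheta^j|^2\le12\,e^{2\lambda T}\mathcal E(\mathbf u)$. Together with (18), this is the first claim.

For the second claim, note that $y^{N_t}-V\hat y_T=\rho^{N_t}+\Pi q^{N_t}$. By (25) and the Cauchy–Schwarz inequality, $|q^{N_t}|\le C\sqrt{h\,\mathcal E(\mathbf u)}$. ∎

## Appendix B. Proof of Proposition 3

*Step 1: the linear propagator.* For $0\le j\le N_t$, let

$$
\eta_j=\max\big\{\|e^{sA}-S^j\|:\ s\in[0,T],\ |s-t_j|\le h\big\}.
$$

We claim that

$$
\eta_j\le C(1+\beta)^2\min\Big\{\frac1{j+1},\,h\|A\|\Big\}. \tag{26}
$$

This is a version of the classical nonsmooth data estimate [22]. We prove it in order to track the constants.

Fix $t\in(0,T]$, and put $m_t=\min\{1,t\|A\|\}$ and

$$
\Omega(\tau)=e^{\tau A}-e^{tA}-(\tau-t)Ae^{tA}.
$$

Both $t\|Ae^{tA}\|$ and $t\|Ae^{tA/4}\|$ are at most $C(1+\beta)m_t$.

For $\tau\ge t/2$, we use Taylor's formula and the bound $\|A^2e^{sA}\|\le\|Ae^{tA/4}\|^2e^{\mu s}$, valid for $s\ge t/2$. For $0\le\tau<t/2$, we use $\|e^{\tau A}-e^{tA}\|\le Cm_t$ and $1\le4(\tau-t)^2/t^2$. In both cases

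$$
\|\Omega(\tau)\|\le C(1+\beta)^2\,m_t\,e^{\mu\tau}\,\frac{(\tau-t)^2}{t^2}.
$$

Take $t=t_j$ with $j\ge1$. The density $p_{j,h}$ has mean $t_j$, so formula (22), applied to $A$, gives $S^j-e^{t_jA}=\int_0^\infty p_{j,h}\,\Omega\,d\tau$. By (23),

$$
\int_0^\infty p_{j,h}(\tau)e^{\mu\tau}(\tau-t_j)^2\,d\tau=(1-\mu h)^{-j}\big(jh'^2+j^2(h'-h)^2\big)\le Cjh^2 .
$$

Hence $\|S^j-e^{t_jA}\|\le C(1+\beta)^2\min\{1/j,h\|A\|\}$.

It remains to move from $t_j$ to $s$. For $|s-t_j|\le h$, the norm $\|e^{sA}-e^{t_jA}\|$ is at most $C\min\{1,h\|A\|\}$. If $j\ge2$, it is also at most $\beta/(j-1)$. This proves (26). Summing (26), we get

$$
h+\eta_{N_t}+h\sum_{j=0}^{N_t}\eta_j\le C\Lambda h. \tag{27}
$$

*Step 2: an averaged scheme.* Given a measurable control $u$, put $I_j=[t_j,t_{j+1}]$ and define

$$
\bar y^0=x,\qquad \bar y^{j+1}=S\Big(\bar y^j+\int_{I_j}F(\bar y^j,u(s),t_j)\,ds\Big),
$$

$$
\bar J(u)=\sum_{j<N_t}\int_{I_j}\ell(\bar y^j,u(s),t_j)\,ds+g(\bar y^{N_t}).
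$$

Let $D_n$ be the maximum of $|y(s)-\bar y^n|$ over $s\in I_n\cap[0,T]$. We compare the variation of constants formula for (2) with

$$
\bar y^n=S^nx+\sum_{j<n}\int_{I_j}S^{n-j}F(\bar y^j,u(\sigma),t_j)\,d\sigma .
$$

For $s\in I_n$ and $\sigma\in I_j$ we have $|s-\sigma-t_{n-j}|\le h$. Hence

$$
D_n\le\eta_n|x|+Kh\sum_{j=1}^n\eta_j+Ch+Ch\sum_{j<n}D_j .
$$

Gronwall's lemma and (27) give $D_{N_t}+h\sum_nD_n\le C\Lambda h$. Therefore

$$
|J(u)-\bar J(u)|\le C\Lambda h. \tag{28}
$$

For piecewise constant controls $\bar J=J_h$. This proves the second assertion of the proposition, and also $v\le v_h+C\Lambda h$. By (28), it remains to show that $v_h\le\bar J(u)+Ch$ for every measurable $u$.

*Step 3: choice of a branch.* Under (H3b), the convex set in that assumption is closed, so it contains the average of $(F,\ell)(\bar y^j,u(s),t_j)$ over $I_j$. Choosing a corresponding $u^j\in U$ at each step gives a branch with $y^j=\bar y^j$ and $J_h(\mathbf u)\le\bar J(u)$.

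Under (H3a), let $u^j=u(\tau_j)$, where the $\tau_j$ are independent and uniform on $I_j$. Put $e^j=y^j-\bar y^j$, which is independent of $u^j$. Then

$$
e^{j+1}=S\Big(e^j+h\big[F(y^j,u^j,t_j)-F(\bar y^j,u^j,t_j)\big]+h\chi_j\Big),
$$

where $\chi_j=F(\bar y^j,u^j,t_j)-\mathbb EF(\bar y^j,u^j,t_j)$ is centered, bounded by $2K$ and independent of $e^j$. Expanding the square,

$$
\mathbb E|e^{j+1}|^2\le(1+Ch)\,\mathbb E|e^j|^2+Ch^2,
$$

so $\mathbb E|e^j|^2\le Ch$.

For each function $\phi$ in (H3a), $\phi-\frac K2|\cdot|^2$ is concave. Jensen's inequality and (H2) give

$$
\mathbb E\phi(y^j)-\phi(\bar y^j)\le K|\mathbb Ee^j|+\tfrac K2\,\mathbb E|e^j|^2. \tag{29}
$$

Apply (29), conditionally on $u^j$, to the component of $F$ along any unit vector. This yields

$$
|\mathbb Ee^{j+1}|\le(1+Ch)|\mathbb Ee^j|+Ch^2,
$$

and hence $|\mathbb Ee^j|\le Ch$. Applying (29) in the same way to $\ell$ and $g$, we conclude that $v_h\le\mathbb EJ_h(\mathbf u)\le\bar J(u)+Ch$. ∎
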